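# On Many Qubits, Detecting Stabilizer Fidelity $1/k$ Takes $\Omega(k^2)$ Copies Unless $\Omega(k\log k)$ Are Measured Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Grewal, Iyer, Kretschmer, and Liang showed that $O(k^{12})$ copies, measured two at a time, distinguish an $n$-qubit state of stabilizer fidelity at least $1/k$ from a Haar-random state. We determine how far the exponent can be lowered when $k$ is large and $n\ge k^5$. For two-copy measurements the optimal exponent is $2$: $O(k^2\log k)$ copies suffice, and $\Omega(k^2)$ are necessary.

The lower bound holds for every adaptive algorithm that makes arbitrary joint measurements on up to $ck\log k$ copies at a time and keeps only classical information between measurements. Here $c>0$ is an absolute constant. This range is optimal up to the value of $c$, because one joint measurement on $O(k\log k)$ copies solves the problem. All of our bounds count copies and allow unlimited computation.

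## 1 Introduction

The *stabilizer fidelity* of a pure state $|\psi\rangle$ is the maximum of $|\langle S|\psi\rangle|^2$ over stabilizer states $|S\rangle$. Grewal, Iyer, Kretschmer, and Liang [GIKL22] proved that fidelity $1/k$ can be told apart from Haar randomness with $O(k^{12})$ copies, a number that does not grow with the number of qubits. Their test builds on Bell sampling [Mon17, GNW21] and never entangles more than two copies. They asked for better upper bounds, for lower bounds, and whether entangled measurements are needed.

Later work obtained tolerant stabilizer testers with $\mathrm{poly}(k)$ copies [AD24, BvDH24, MT24]. The question about entanglement has been studied for algorithms that cannot hold two full copies. Hinsche and Helsen [HH24] showed that single-copy testers need $\Omega(\sqrt n)$ copies. Tight bounds are now known for single copies and for fewer than $n$ qubits of memory [AS26, BEG+26]. The hard instances behind this dependence on $n$ are exact stabilizer states, which two-copy measurements detect with $O(1)$ copies. Once two copies may be measured together, we know of no published lower bound for the problem of [GIKL22] beyond the elementary $\Omega(k)$.

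In this work we allow measurements on $b$ copies at a time. For tomography and state testing, larger $b$ can give a gradual saving [CLL24, WC26]. Other tasks become much easier at one particular value of $b$ [YLD25, NTGK25]. We find that the optimal exponent for stabilizer fidelity stays the same from $b=2$ until a single measurement is almost large enough to solve the whole problem.

**Theorem 1.1** (Informal version of Theorem 4.1). *Let $k$ be large and $n\ge k^5$. Consider adaptive algorithms that measure at most $b$ copies at a time, keep only classical information between measurements, and distinguish $n$-qubit states of stabilizer fidelity at least $1/k$ from Haar-random states. There is a constant $c>0$ such that:*

1. *If $2\le b\le ck\log k$, then $\Omega(k^2)$ copies are necessary and $O(k^2\log k)$ are sufficient.*
2. *If $b\ge\lceil 10k\log k\rceil$, then $O(k\log k)$ copies are sufficient.*

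The lower bound is the main contribution. It shows that the exponent $12$ can be lowered to $2$ and no further with the measurements of [GIKL22], or even with arbitrary measurements on $k$ copies. An algorithm that uses $O(k\log k)$ copies must measure a constant fraction of them jointly.

The quadratic cost is not ordinary sampling noise. For a *known* state $|S\rangle$, fidelity $1/k$ can be detected with $O(k)$ single-copy measurements.

The bound carries over to tolerant testing, even with an exponentially large ratio between the two fidelities.

**Corollary 1.2** (Corollary 4.3). *In the same model, with $k$ large, $n\ge k^5$ and $b\le ck\log k$, deciding whether the stabilizer fidelity is at least $1/k$ or at most $2^{-n/2}$ requires $\Omega(k^2)$ copies.*

### 1.1 Main Ideas

Our hard instance is a random quadratic phase state $|S\rangle$ whose signs are corrupted independently, leaving fidelity about $\varepsilon=2/k$. Roughly, each copy behaves like $|S\rangle$ with probability $\varepsilon$ and like noise otherwise. A Bell measurement on two good copies returns a stabilizer of $|S\rangle$. A batch of $b$ copies contains about $b^2\varepsilon^2$ good pairs, so one might expect $k^2/b$ copies to be enough. We show that a measurement gains only $O(b\varepsilon^2)$, the rate achieved by pairing the copies in advance. There are two steps.

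**Only stabilizers matter.** The amplitude of a measurement outcome is a function of the hidden quadratic form and the noise. By Fourier analysis, we attach to every outcome a list of Pauli operators whose length is bounded independently of $n$. Unless the list contains a stabilizer of $|S\rangle$, the outcome says almost nothing about later copies.

**The list rarely contains a stabilizer.** Any even-size set of copies can produce a Pauli label, as pairs do in Bell sampling and quadruples do in Bell difference sampling. Two sets with odd intersection cannot both have predictable labels. The Ray-Chaudhuri–Wilson theorem then limits the number of useful $w$-sets to $b^{w/2}$. Each consists of good copies with probability $\varepsilon^w$, and the sum over $w$ is $O(b\varepsilon^2)$. A second-moment bound controls the interference between sets.

The expansion of stabilizer moments over binary orthogonal matrices comes from [GNW21]. It is used for lower bounds in [HH24, AS26], the latter with quadratic phase states. Our list plays the role of the dense restrictions in the work of Khot, Minzer, and Safra [KMS18]. The upper bounds look for cliques in a commutation graph, an idea used for learning in [GIKL23].

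## 2 Preliminaries

Write $d=2^n$. Logarithms are in base $2$. For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Frobenius norms. For a random variable $g$, we write $\|g\|^2=\mathbf E|g|^2$. We identify $a\in\mathbb F_2^s$ with a subset of $[s]$, and call it even or odd according to its size.

### 2.1 Measuring a Few Copies at a Time

A *$b$-copy algorithm* proceeds in rounds. In each round it takes at most $b$ fresh copies of $|\psi\rangle$, applies a POVM with finitely many outcomes, and discards the copies. Both the POVM and the number of copies may depend on all earlier outcomes. Its cost is the worst-case total number of copies.

**Definition 2.1.** $N_b(n,k)$ is the least cost of a $b$-copy algorithm that accepts every $n$-qubit pure state of stabilizer fidelity at least $1/k$ with probability at least $2/3$, and accepts a Haar-random state with probability at most $1/3$.

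Let $\sigma_s$ be the average of $s$ copies of a Haar-random state. It is the maximally mixed state on the symmetric subspace $\mathrm{Sym}^s$.

### 2.2 Weyl Operators on Several Copies

We index the standard basis of $s$ copies by matrices $X\in\mathbb F_2^{s\times n}$, with one row per copy. Call $X$ *full* if its rows are linearly independent. At most a $2^s/d$ fraction of matrices are not full.

For $x=(p,z)\in\mathbb F_2^{2n}$, let $W_x$ be the Pauli operator $\mathsf X^p\mathsf Z^z$. Applying it to the copies in $a$ gives
$$W_x^a|X\rangle=(-1)^{a^TXz}\,|X+ap^T\rangle .$$
Let $\mathrm O_s$ be the group of $s\times s$ binary matrices with $O^TO=I$, and set $R(O)|X\rangle=|OX\rangle$. With $[x,x']=p\cdot z'+p'\cdot z$, direct calculation gives
$$W_x^aW_{x'}^{a'}=(-1)^{(a\cdot a')[x,x']}\,W_{x'}^{a'}W_x^a,\qquad R(O)W_x^aR(O)^\dagger=W_x^{Oa}.\tag{1}$$

For nonzero even $a$, the operators $W^a_{x'}$ commute. Their joint eigenprojectors are $\Pi_{a,x}=\mathbf E_{x'}(-1)^{[x,x']}W^a_{x'}$. Explicitly,
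$$\Pi_{a,(p,z)}|X\rangle=\mathbf 1[X^Ta=p]\ \mathbf E_{y\in\mathbb F_2^n}(-1)^{z\cdot y}|X+ay^T\rangle.\tag{2}$$
For $|a|=2$ these projectors form the Bell measurement.

**Fact 2.2.**

1. *Let $a,a'$ be nonzero and even. If $a\cdot a'=0$, then $\Pi_{a,x}$ and $\Pi_{a',x'}$ commute. Otherwise $\|\Pi_{a,x}\Pi_{a',x'}\|\le1/d$.*
2. *Let $\|u\|\le1$ and $a\neq0$. The norm of $\mathbf E_xW_x^a|u\rangle\langle u|W_x^{a\dagger}$ equals $\max_x\|\Pi_{a,x}u\|^2$ if $a$ is even, and is at most $1/d$ if $a$ is odd.*

*Proof.* Commutation follows from (1). If $a\cdot a'=1$, then $W_y^{a'}$ maps the range of $\Pi_{a,x}$ to that of $\Pi_{a,x+y}$. Hence $\Pi_{a,x}\Pi_{a',x'}\Pi_{a,x}=d^{-2}\Pi_{a,x}$.

For even $a$, the average in part 2 is $\sum_x\Pi_{a,x}|u\rangle\langle u|\Pi_{a,x}$. For odd $a$, the $W_x^a$ multiply exactly as the $W_x$ do, so they equal $W_x\otimes I$ in some basis. The average is then $I/d$ tensored with a partial trace of $|u\rangle\langle u|$. ∎

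Define $\operatorname{supp}O$ to be the set of $j$ such that $e_j$ is not a row of $O$. It depends only on the coset $\mathrm S_sO$, where $\mathrm S_s$ is the group of permutation matrices.

**Fact 2.3.** *Let $J\subseteq[s]$. At most $2^{\binom{|J|}2}$ cosets have support inside $J$, and each has a representative that fixes the vector $J$. Every coset other than $\mathrm S_s$ has support of size at least $4$.*

*Proof.* If $e_j$ is a row, then all other rows vanish at $j$. So each such coset contains a matrix $O'\oplus I$ with $O'\in\mathrm O_{|J|}$. The rows of $O'$ are odd, so $O'$ fixes the all-ones vector. Its $i$th row is also orthogonal to the earlier rows, which leaves at most $2^{|J|-i}$ choices. Finally, $\mathrm O_s=\mathrm S_s$ for $s\le3$ by inspection. ∎

Write $p\wedge y=py^T+yp^T$.

**Fact 2.4.** *Let $X\in\mathbb F_2^{s\times n}$ be full.*

1. *A matrix $Y\in\mathbb F_2^{s\times n}$ satisfies $Y^TY=X^TX$ if and only if $Y=OX$ for some $O\in\mathrm O_s$, which is then unique.*
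2. *Let $p\ne0$ and $y\notin\operatorname{row}(X)+\langle p\rangle$. If $p=X^Ta$ with $a$ even, then $X+ay^T$ is full and $X^TX+p\wedge y=(X+ay^T)^T(X+ay^T)$. If there is no such $a$, then $X^TX+p\wedge y$ has rank greater than $s$.*

*Proof.* The row space of $X^TX$ is that of $X$. Thus $Y^TY=X^TX$ forces $Y=OX$ for a unique matrix $O$, and then $O^TO=I$. The converse is immediate.

The identity in part 2 follows by expanding, and fullness follows from $y\notin\operatorname{row}(X)$. If $p\notin\operatorname{row}(X)$, the rank is $s+2$. If $p=X^Ta$ with $a$ odd, the rank is that of $\begin{pmatrix}I&a\\a^T&0\end{pmatrix}$, namely $s+1$. ∎

### 2.3 Noisy Phase States and Their Fourier Analysis

Let $f(y)=\sum_{i\le j}f_{ij}y_iy_j$ be a uniformly random quadratic form over $\mathbb F_2$. Let $\xi(y)\in\{\pm1\}$, for $y\in\mathbb F_2^n$, be independent signs with mean $\sqrt\varepsilon$. The ensemble $\mathcal E_\varepsilon$ consists of the states
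$$|\psi\rangle=d^{-1/2}\sum_y(-1)^{f(y)}\xi(y)|y\rangle .$$
Omitting $\xi$ gives a stabilizer state $|S_f\rangle$. Its overlap with $|\psi\rangle$ is the average of the $d$ signs.

Put $\zeta(y)=(\xi(y)-\sqrt\varepsilon)/\sqrt{1-\varepsilon}$. For a set $U\subseteq\mathbb F_2^n$ and a symmetric binary $n\times n$ matrix $G$, define
$$\zeta^U=\prod_{y\in U}\zeta(y),\qquad\chi_G=(-1)^{\sum_{i\le j}f_{ij}G_{ij}} .$$
The products $\zeta^U\chi_G$ form an orthonormal basis for functions of $(f,\xi)$. We write $\hat g(U,G)$ for the coefficients of $g$. The product of $(-1)^f$ over the rows of $X$ is $\chi_{X^TX}$.

A *label* is a pair $x=(p,z)$ with $p\neq0$. Let $\mathbf 1_x$ indicate that $f(y+p)+f(y)+f(p)=z\cdot y$ for all $y$. Equivalently, $|S_f\rangle$ is an eigenvector of $W_x$. Both sides of the condition are linear in $y$, so
$$\mathbf 1_x=\mathbf E_y(-1)^{z\cdot y}\chi_{p\wedge y}.\tag{3}$$

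Let $\rho_s=\mathbf E|\psi\rangle\langle\psi|^{\otimes s}$. For full $X$, the matrices $X$ and $OX$ have exactly $s-|\operatorname{supp}O|$ rows in common. Restricting to full matrices and applying Fact 2.4 gives
$$\Big\|\rho_s-d^{-s}\sum_{O\in\mathrm O_s}\varepsilon^{|\operatorname{supp}O|}R(O)\Big\|_1\le2^{O(s^2)}d^{-1/2}.\tag{4}$$
When $\varepsilon=0$, only permutations remain, so $\rho_s$ is within $2^{O(s^2)}d^{-1/2}$ of $\sigma_s$. This is a weak form of a result of [BS19].

## 3 What One Measurement Reveals

Throughout this section, $c=2^{-25}$, $k$ is sufficiently large, and
$$n\ge k^5,\qquad0\le\varepsilon\le2/k,\qquad1\le b\le ck\log k,\qquad t\le k^2 .$$
We have not optimized the constants. Set $\beta=4b/k^2$, so that $b\varepsilon^2\le\beta$ and $4k^{-2}\le\beta\le k^{-1+o(1)}$. Asymptotic notation refers to $k\to\infty$, uniformly in the other parameters. A quantity is *tiny* if it is at most $2^{O(k^4)}d^{-1/2}$. Tiny quantities are $o(k^{-3})$.

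The next lemma says that one batch can be replaced by copies of an unrelated Haar-random state, even if all later copies are measured jointly.

**Lemma 3.1.** *For every POVM $\{E_j\}$ on $b$ copies and all operators $0\preceq M_j\preceq I$ on $t$ copies,*
$$\Big|\sum_j\operatorname{tr}\big[(E_j\otimes M_j)(\rho_{b+t}-\sigma_b\otimes\rho_t)\big]\Big|\le\frac{20b}{k^2}.$$

### 3.1 Outcomes as Functions

For $I\subseteq[b]$, let $\pi(I)=\varepsilon^{|I|}(1-\varepsilon)^{b-|I|}$. If $X$ is full, with rows $X_i$, then
$$\prod_i\xi(X_i)=\sum_I\sqrt{\pi(I)}\ \zeta^{\{X_i:\,i\notin I\}}.$$
Think of $I$ as the set of good copies. Put $\ell=\lfloor\frac14\log k\rfloor$ and define the truncated vector
$$|\Psi\rangle=d^{-b/2}\sum_{X\text{ full}}\chi_{X^TX}\sum_{|I|\le\ell}\sqrt{\pi(I)}\ \zeta^{\{X_i:\,i\notin I\}}\,|X\rangle .$$
The omitted sets have total weight at most $(eb\varepsilon/(\ell+1))^{\ell+1}\le(8ec)^{(\log k)/4}\le k^{-5}$. By orthonormality,
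$$\mathbf E\|\Psi\|^2\le1,\qquad\mathbf E\|\Psi-\psi^{\otimes b}\|^2\le k^{-5}+2^b/d.\tag{5}$$

Let $\lambda_s$ be the total $\pi$-weight of the sets of size at most $\ell$ that contain a fixed $s$-set. Then $\lambda_0\ge1-k^{-5}$, $\lambda_s\le\varepsilon^s$, and $\lambda_s=0$ for $s>\ell$. If full matrices $X,Y$ have $b-s$ rows in common, then
$$\mathbf E_\xi\,\langle Y|\Psi\rangle\langle\Psi|X\rangle=d^{-b}\lambda_s\,\chi_{X^TX+Y^TY}.\tag{6}$$

The vector $\Psi$ lies in the space $\mathcal K$ of symmetric vectors supported on full matrices. Its dimension is $D=\theta d^b/b!$, where $1-2^b/d\le\theta\le1$. Restrict the POVM to $\mathcal K$ and refine it into rank-one elements $D\mu(v)|v\rangle\langle v|$, with unit vectors $v\in\mathcal K$. Then $\mu$ is the outcome distribution on the maximally mixed state of $\mathcal K$, and $\mathbf E_{v\sim\mu}|v\rangle\langle v|$ is that state. Define
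$$g_v(f,\xi)=\sqrt D\,\langle v|\Psi\rangle .$$

Call a pair $(U,G)$ *admissible* if $G=X^TX$ for some full $b\times n$ matrix $X$ whose rows include $U$. Let $\mathcal V$ be the span of the corresponding functions $\zeta^U\chi_G$. Each $g_v$ lies in $\mathcal V$.

Let $\mathcal O$ be a set of representatives of the cosets $\mathrm S_bO$. Since $v$ is symmetric, $\langle v|R(O)$ does not depend on the representative. Only the identity fixes a full matrix, so for $O,O'\in\mathcal O$,
$$\mathbf E_v\langle v|R(O)R(O')^\dagger|v\rangle=\frac1{Db!}\sum_{P\in\mathrm S_b}\#\{X\text{ full}:POO'^{-1}X=X\}=\mathbf 1[O=O'].\tag{7}$$

**Claim 3.2.** $\mathbf E_v\big|\|g_v\|^2-1\big|=o(\beta)$.

*Proof.* By (6) and Fact 2.4,
$$\|g_v\|^2=\theta\sum_{O\in\mathcal O}\lambda_{|\operatorname{supp}O|}\langle v|R(O)|v\rangle.$$
The trivial coset contributes $\theta\lambda_0=1-o(\beta)$. By (7) and Fact 2.3, the rest has mean square at most $\sum_{s=4}^\ell\beta^s2^{\binom s2}$. Consecutive terms have ratio at most $\beta k^{1/4}=o(1)$, so this sum is $O(\beta^4)$. ∎

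### 3.2 Only Stabilizers Matter

We first treat functions that put little weight on every event $\mathbf 1_x=1$.

**Proposition 3.3.** *Let $g\in\mathcal V$ satisfy $\|g\|\le1$, and suppose $\|\mathbf 1_xg\|^2\le\tau$ for every label $x$. Then*
$$\Big\|\mathbf E\big[|g|^2\,|\psi\rangle\langle\psi|^{\otimes t}\big]-\|g\|^2\rho_t\Big\|_1\le2^{O(k^4)}\big(\sqrt\tau+d^{-1/2}\big).$$

*Proof.* For $0\le m\le b$, let $U_m(X)$ be the set of the last $b-m$ rows of $X$. By Fact 2.4, each admissible pair with $|U|=b-m$ equals $(U_m(X),X^TX)$ for exactly $n_m=(b-m)!\,|\mathrm O_m|$ matrices $X$. Define a vector $w_m$ on $b$ copies by
$$w_m(X)=\hat g(U_m(X),X^TX)/n_m .$$
It is supported on full matrices and has norm at most $1$. Moreover,
$$g=\sum_{m,X}w_m(X)\,\zeta^{U_m(X)}\chi_{X^TX}.$$

*Step 1: no value of $x$ is likely.* We claim that
$$\|\Pi_{a,x}w_m\|^2\le2\tau\quad\text{for all nonzero even }a\subseteq[m]\text{ and all }x=(p,z).\tag{8}$$
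If $p=0$, the left side vanishes, because $X^Ta=0$ is impossible for full $X$. Suppose $p\ne0$. Adding $ay^T$ to $X$ leaves $U_m(X)$ unchanged, so (2) and (3) give
$$(\Pi_{a,x}w_m)(X)=\mathbf 1[X^Ta=p]\ \widehat{\mathbf 1_xg}(U_m(X),X^TX)/n_m .$$
Full matrices therefore contribute at most $\tau$ to the squared norm.

The modulus of $\Pi_{a,x}w_m$ is constant on each set $\{X+ay^T:y\in\mathbb F_2^n\}$. If that constant is nonzero, the set contains a full matrix $X_0$. Then at least half of the set is full, since $X_0+ay^T$ is full whenever $y\notin\operatorname{row}(X_0)$. This proves (8).

*Step 2: expansion over the orthogonal group.* We have
$$g\,|\psi\rangle^{\otimes t}=d^{-t/2}\sum_{m,X,Y}w_m(X)\,\zeta^{U_m(X)}\prod_i\xi(Y_i)\ \chi_{X^TX+Y^TY}\,|Y\rangle .$$
Delete the terms in which the stacked matrix $\binom XY$ is not full. For each full $X$, this removes at most a $2^{b+t}/d$ fraction of the $Y$. For each $m$, Cauchy–Schwarz bounds the mean squared norm of the deleted part by $n_m2^{b+t}/d$. So the deletion changes the expected outer product by a tiny amount in trace norm.

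Let $u_m$ be the complex conjugate of $w_m$. It also satisfies (8), because $\Pi_{a,x}$ is real. By Fact 2.4, the expected outer product is now
$$d^{-t}\sum_{m,m'}\ \sum_{O\in\mathrm O_{b+t}}\kappa_{m,m'}(O)\ (\langle u_{m'}|\otimes I)\,R(O)\,P_{\rm full}\,(|u_m\rangle\otimes I).\tag{9}$$
Here $P_{\rm full}$ projects onto full matrices, and, for $\binom{X'}{Y'}=O\binom XY$,
$$\kappa_{m,m'}(O)=\mathbf E\Big[\zeta^{U_m(X)}\zeta^{U_{m'}(X')}\prod_i\xi(Y_i)\xi(Y_i')\Big].$$
This expectation depends only on which rows coincide, which is determined by $O$. It is a product of factors from $\{0,\sqrt\varepsilon,\sqrt{1-\varepsilon},1\}$. We may drop $P_{\rm full}$ from (9) at tiny cost, since $\|(I-P_{\rm full})(|u_m\rangle\otimes I)\|_2^2\le d^t\,2^{b+t}/d$.

*Step 3: block-diagonal terms.* If $O=O_1\oplus O_2$ with $O_1\in\mathrm O_b$ and $O_2\in\mathrm O_t$, then the rows of $X,X'$ are distinct from those of $Y,Y'$, so $\kappa$ factors. These terms sum to
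$$\|g\|^2\,d^{-t}\sum_{O_2}\varepsilon^{|\operatorname{supp}O_2|}R(O_2).$$
By (4), this is $\|g\|^2\rho_t$ up to a tiny error.

*Step 4: the other terms.* Suppose $O$ is not block diagonal and $\kappa_{m,m'}(O)\ne0$. We claim that one of its last $t$ rows has the form $(a,a')$, where $a\in\mathbb F_2^b$ is nonzero and either is odd or lies in $[m]$.

Since $\mathbf E\zeta=0$, every $e_j$ with $m<j\le b$ must be a row of $O$. If one of these is among the last $t$ rows, take it. Otherwise the last $t$ rows vanish on all these coordinates, by orthogonality. One of them must still have $a\ne0$, or else orthogonality would make $O$ block diagonal. This proves the claim.

Consider the unital channel
$$\Phi(\omega)=\operatorname{tr}_{\text{last }t}\big[R(O)(\omega\otimes I/d^t)R(O)^\dagger\big].$$
By (1), $R(O)$ conjugates $W_x^{(a,a')}$ to an operator on one discarded copy. Hence $\Phi(W_x^a\omega W_x^{a\dagger})=\Phi(\omega)$ for every $x$. Writing $K=(\langle u_{m'}|\otimes I)R(O)(|u_m\rangle\otimes I)$, we obtain
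$$\big(d^{-t}\|K\|_1\big)^2\le d^{-t}\|K\|_2^2=\langle u_{m'}|\Phi(|u_m\rangle\langle u_m|)|u_{m'}\rangle\le\big\|\mathbf E_xW_x^a|u_m\rangle\langle u_m|W_x^{a\dagger}\big\|.$$
By Fact 2.2 and (8), this is at most $\max(2\tau,1/d)$. There are $2^{O(k^4)}$ terms in (9), so the proposition follows. ∎

For a general function, we remove the heavy labels one at a time.

**Proposition 3.4.** *For every $g\in\mathcal V$ there is a set $\mathcal L$ of at most $2^{O(k^4)}$ labels such that, for all $0\preceq M\preceq I$,*
$$\mathbf E\big[|g|^2\langle\psi^{\otimes t}|M|\psi^{\otimes t}\rangle\big]\le\|g\|^2\big(\operatorname{tr}(M\rho_t)+k^{-3}\big)+\sum_{x\in\mathcal L}\|\mathbf 1_xg\|^2 .$$

*Proof.* Let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$, and view $\mathbf 1_x$ as a multiplication operator. We first show that
$$\|(1-\mathbf 1_x)P_{\mathcal V}\mathbf 1_x\|\le\delta:=(2^{b+2}/d)^{1/2}.\tag{10}$$
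If $p\cdot z=1$, then $\mathbf 1_x=0$. Otherwise, by (3), $\mathbf 1_x$ is block diagonal in the Fourier basis, with blocks $\{(U,G+p\wedge y):y\in\mathbb F_2^n\}$ of size $d/2$. On each block it projects onto a unit vector $\phi$ whose entries have equal modulus.

Suppose a block contains an admissible pair $(U,X^TX)$. Let $X'$ consist of the rows of $X$ outside $U$, and take $y\notin\operatorname{row}(X)+\langle p\rangle$. By Fact 2.4 applied to $X'$, the pair $(U,X^TX+p\wedge y)$ is admissible exactly when $p$ is a sum of an even number of rows of $X'$. That condition does not involve $y$.

So every block has either at most $2^{b+1}$ admissible pairs or at most $2^{b+1}$ inadmissible ones. Thus $P_{\mathcal V}\phi$ is within $\delta$ of $0$ or of $\phi$, which proves (10).

By scaling, assume $\|g\|=1$. Choose $\tau=2^{-Ck^4}$, with the constant $C$ large enough that the error in Proposition 3.3 is at most $k^{-3}/2$. Start with $h=g$. While some label has $\|\mathbf 1_xh\|^2>\tau$, add it to $\mathcal L$ and replace $h$ by
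$$P_{\mathcal V}(1-\mathbf 1_x)h=h-P_{\mathcal V}\mathbf 1_xh .$$
Each step lowers $\|h\|^2$ by more than $\tau$. After at most $1/\tau$ steps, $h$ satisfies the hypotheses of Proposition 3.3.

Let $A=\prod_{x\in\mathcal L}(1-\mathbf 1_x)$. By (10), $\|A(g-h)\|\le\delta/\tau$, which is tiny. The event $A=1$ therefore contributes at most
$$\mathbf E\big[|h|^2\langle\psi^{\otimes t}|M|\psi^{\otimes t}\rangle\big]+2\delta/\tau\le\operatorname{tr}(M\rho_t)+k^{-3}.$$
The event $A=0$ contributes at most $\sum_{x\in\mathcal L}\|\mathbf 1_xg\|^2$. ∎

### 3.3 Lists Rarely Contain a Stabilizer

The lists may be exponentially long in $k$. Even so, their total weight is only $O(\beta)$.

**Proposition 3.5.** *For any sets $\mathcal L_v$ of at most $2^{O(k^4)}$ labels,*
$$\mathbf E_v\sum_{x\in\mathcal L_v}\|\mathbf 1_xg_v\|^2\le(4+o(1))\beta .$$

We need a formula for each summand and a bound on how many sets of copies can have listed labels at once.

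**Claim 3.6.** *Up to a tiny error, uniformly in $v$ and in the label $x$,*
$$\|\mathbf 1_xg_v\|^2=\theta\sum_{a\ne0\text{ even}}\ \sum_{O\in\mathcal O}\lambda_{|a\cup\operatorname{supp}O|}\,\langle v|R(O)\Pi_{a,x}|v\rangle .$$

*Proof.* We compare the matrices
$$B=d^b\,\mathbf E\big[\mathbf 1_x|\Psi\rangle\langle\Psi|\big],\qquad B'=\sum_{a\ne0\text{ even}}\ \sum_{O\in\mathrm O_b}\lambda_{|a\cup\operatorname{supp}O|}R(O)\Pi_{a,x}P_{\rm full}.$$
By (3) and (6), if full matrices $X,Y$ have $b-s$ rows in common, then
$$B_{Y,X}=\lambda_s\,\mathbf E_y(-1)^{z\cdot y}\,\mathbf 1[Y^TY=X^TX+p\wedge y].$$
Fix a full $X$ and $y\notin\operatorname{row}(X)+\langle p\rangle$. By Fact 2.4, a solution $Y$ exists only if $p=X^Ta$ with $a$ even. The solutions are then $Y=O(X+ay^T)$ for $O\in\mathrm O_b$. Row $j$ of $X$ occurs in this $Y$ exactly when $j\notin a\cup\operatorname{supp}O$. By (2), this value of $y$ makes the same contribution to column $X$ of $B$ and of $B'$.

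The other values of $y$ have probability at most $2^{b+1}/d$. Each contributes to at most $|\mathrm O_b|$ entries of that column in each matrix. Columns indexed by matrices that are not full vanish in both. So the absolute column sums of $B-B'$ are at most $2^{O(b^2)}/d$.

The absolute row sums are at most $2^{O(b^2)}$, because $B$ is symmetric and each $\Pi_{a,x}$ has absolute row sums at most $1$. Schur's test gives $\|B-B'\|\le2^{O(b^2)}d^{-1/2}$. Finally, $\|\mathbf 1_xg_v\|^2=(\theta/b!)\langle v|B|v\rangle$, and each coset has $b!$ elements. ∎

**Claim 3.7.** *Let $\mathcal L$ be a set of at most $2^{O(k^4)}$ labels, and let $\Pi_a=\sum_{x\in\mathcal L}\Pi_{a,x}$. For even $w\ge2$,*
$$\Big\|\sum_{|a|=w}\Pi_a\Big\|\le2b^{w/2}.$$

*Proof.* Put $\eta=4^b|\mathcal L|^2/d\le1$. Let $\mathcal A$ be a family of $w$-sets whose largest subfamily with pairwise even intersections has size $r$. We show by induction on $r$ that $H=\sum_{a\in\mathcal A}\Pi_a$ has norm at most $r(1+\eta)$. The case $r=0$ is trivial.

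For $a\in\mathcal A$, let $H_a$ be the sum of $\Pi_{a'}$ over $a'\in\mathcal A\setminus\{a\}$ with $a\cdot a'=0$. It commutes with the projector $\Pi_a$, and $\|H_a\|\le(r-1)(1+\eta)$ by induction. By Fact 2.2, the pairs with odd intersection contribute an operator of norm at most $\eta$ to $H^2$. Therefore
$$H^2\preceq\sum_a\Pi_a(I+H_a)+\eta I\preceq\big(1+(r-1)(1+\eta)\big)H+\eta I.$$
It follows that $\|H\|\le r(1+\eta)$.

The Ray-Chaudhuri–Wilson theorem [RW75] says that a family of $w$-subsets of $[b]$ with at most $s$ distinct pairwise intersection sizes has at most $\binom bs$ members. Here the possible sizes are $0,2,\dots,w-2$, so $r\le b^{w/2}$. ∎

*Proof of Proposition 3.5.* Define $\Pi_a$ from $\mathcal L_v$, so that it depends on $v$. Put $h_a=\mathbf E_v\|\Pi_av\|^2$. Claim 3.7 gives $\sum_{|a|=w}h_a\le2b^{w/2}$. By Claim 3.6, it suffices to bound
$$\sum_{\substack{2\le w\le\ell\\w\text{ even}}}\ \sum_{|a|=w}\mathbf E_v\Big|\sum_{O\in\mathcal O}\lambda_{|a\cup\operatorname{supp}O|}\langle v|R(O)\Pi_a|v\rangle\Big|.$$

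*Cosets with support inside $a$.* By Fact 2.3 and (1), each has a representative for which $R(O)$ commutes with $\Pi_a$. Hence $|\langle v|R(O)\Pi_a|v\rangle|\le\|\Pi_av\|^2$. For a given $w$, these cosets contribute at most
$$\varepsilon^w2^{\binom w2}\cdot2b^{w/2}\le2\beta^{w/2}2^{\binom w2}.$$
This is $4\beta$ for $w=2$. Increasing $w$ by $2$ multiplies it by $\beta2^{2w+1}\le2\beta\sqrt k=o(1)$. The total is $(4+o(1))\beta$.

*The remaining cosets.* Write $|a\cup\operatorname{supp}O|=w+j$. By Fact 2.3, $j\ge j_w$, where $j_2=2$ and $j_w=1$ for $w\ge4$. For fixed $a$, the squared coefficients sum to at most
$$\sum_{j=j_w}^{\ell-w}b^j\varepsilon^{2(w+j)}2^{\binom{w+j}2}\le2\varepsilon^{2w}\beta^{j_w}2^{\binom{w+j_w}2}=:V_w .$$
By Cauchy–Schwarz and (7), the contribution of $a$ is at most $\sqrt{V_wh_a}$. Also $\sum_{|a|=w}\sqrt{h_a}\le(2b^{3w/2})^{1/2}$. With $\gamma=\beta\sqrt b\le k^{-1/2+o(1)}$, the sets of size $w$ contribute at most
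$$2\gamma^{w/2}\beta^{j_w/2}\,2^{\frac12\binom{w+j_w}2}.$$
For $w=2$ this is $16\gamma\beta=o(\beta)$. For $w=4$ it is $64\beta\cdot\beta b\cdot\sqrt\beta$, which is $o(\beta)$ because $\beta b=O(\log^2k)$. From then on, increasing $w$ by $2$ multiplies it by $\gamma2^{w+3/2}\le k^{-1/4+o(1)}$. These cosets contribute $o(\beta)$ in total. ∎

*Proof of Lemma 3.1.* By (5), replacing the first $b$ copies by $\Psi$ changes $\sum_j\operatorname{tr}[(E_j\otimes M_j)\rho_{b+t}]$ by at most $2(k^{-5}+2^b/d)^{1/2}=o(\beta)$. After this replacement, the sum equals
$$\mathbf E_v\,\mathbf E\big[|g_v|^2\langle\psi^{\otimes t}|M_v|\psi^{\otimes t}\rangle\big],$$
where $M_v=M_j$ if $v$ refines outcome $j$. By Propositions 3.4 and 3.5 and Claim 3.2, this is at most
$$\mathbf E_v\operatorname{tr}(M_v\rho_t)+(4+o(1))\beta .$$
The maximally mixed state of $\mathcal K$ is at tiny trace distance from $\sigma_b$. So the first term is $\sum_j\operatorname{tr}(E_j\sigma_b)\operatorname{tr}(M_j\rho_t)$ up to a tiny error. This proves one direction of the inequality, with bound $5\beta=20b/k^2$. Replacing each $M_j$ by $I-M_j$ gives the other. ∎

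## 4 Algorithms and Sample Complexity Bounds

**Theorem 4.1.** *There are constants $c>0$ and $k_0$ such that, for all $k\ge k_0$ and $n\ge k^5$:*

1. *$N_b(n,k)\ge k^2/125$ for all $1\le b\le ck\log k$.*
2. *$N_2(n,k)\le2\lceil5k^2\log k\rceil$, using nonadaptive Bell measurements.*
3. *$N_b(n,k)\le\lceil10k\log k\rceil$ for all $b\ge\lceil10k\log k\rceil$.*

### 4.1 The Lower Bound

*Proof of part 1.* Fix a $b$-copy algorithm of cost $t\le k^2$. Let $P_\varepsilon$ be its acceptance probability on $\mathcal E_\varepsilon$, where $\varepsilon\le2/k$. Let $P_*$ be its acceptance probability when every round receives copies of a new, independent Haar-random state.

In hybrid $i$, the first $i$ rounds receive independent Haar-random states, and all later rounds receive copies of one $\psi\sim\mathcal E_\varepsilon$. To compare hybrids $i-1$ and $i$, condition on the first $i-1$ outcomes. These are independent of $\psi$. They determine the POVM of round $i$ and its number of copies $b_i$, where $b_i=0$ if the algorithm has stopped.

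After outcome $j$ of that round, the rest of the algorithm is a test $M_j$ on $t$ copies of $\psi$. By Lemma 3.1, the two acceptance probabilities differ by at most $20\,\mathbf E[b_i]/k^2$. For every $i$, this expectation is the one in the experiment that defines $P_*$. Summing over rounds gives
$$|P_\varepsilon-P_*|\le20t/k^2 .$$
In particular, $P_{2/k}-P_0\le40t/k^2$.

Now suppose the algorithm is correct. By Chebyshev's inequality, a state from $\mathcal E_{2/k}$ has fidelity at least $1/k$ with $|S_f\rangle$, except with probability $O(k/d)$. Hence $P_{2/k}\ge2/3-o(1)$. By (4), $P_0\le1/3+o(1)$. Thus $t\ge(1/120-o(1))k^2$. ∎

### 4.2 The Upper Bounds

Let $r=\lceil4.5\log k\rceil$. Call a tuple $x_1,\dots,x_r\in\mathbb F_2^{2n}$ *isotropic* if $[x_i+x_1,x_j+x_1]=0$ for all $i,j$.

Let $|S\rangle$ be a stabilizer state. The $y$ for which it is an eigenvector of $W_y$ form a subspace $L$ equal to its own symplectic complement. A Bell outcome $x$ on $|S\rangle^{\otimes2}$ has a fixed value of $[x,y]$ for each $y\in L$. So all outcomes lie in one coset of $L$, and any $r$ elements of this coset are isotropic.

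**Claim 4.2.** *Suppose $x_1,\dots,x_r$ are independent and $|\mathbf E(-1)^{[x_i,y]}|\le d^{-1/2}$ for all $i$ and all $y\ne0$. Then they are isotropic with probability at most $2^{-r^2/2+O(r)}$.*

*Proof.* Each $x_i$ lies in a given affine subspace of codimension $j$ with probability at most $2^{-j}+d^{-1/2}$. Since $n\ge k^5$, the tuple is affinely dependent with probability less than $2^{-r^2}$. If $x_1,\dots,x_{i-1}$ are affinely independent, isotropy imposes $i-2$ independent conditions on $x_i$. These hold with probability at most $2^{3-i}$. Multiply over $i=2,\dots,r$. ∎

*Proof of part 2.* Perform $m=\lceil5k^2\log k\rceil$ Bell measurements, and accept if some $r$ of the outcomes are isotropic.

Suppose $|\langle S|\psi\rangle|^2\ge1/k$. The projector onto the outcomes in the coset above dominates $|S\rangle\langle S|^{\otimes2}$. Each outcome therefore lies in that coset with probability at least $k^{-2}$. By Chebyshev's inequality, at least $r$ outcomes do so with probability $1-o(1)$.

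For Haar-random $\psi$, the probability that $|\langle\psi|W_y|\psi\rangle|\ge\delta$ for some $y\neq0$ is at most $2d^2\exp(-d\delta^2/(36\pi^3))$ [GIKL22, Section 3.3]. Take $\delta=d^{-1/4}$. A Bell outcome satisfies $\mathbf E(-1)^{[x,y]}=\langle\psi|W_y|\psi\rangle^2$, so Claim 4.2 applies to all but an $o(1)$ fraction of states. For those states, the acceptance probability is at most
$$m^r\,2^{-r^2/2+O(r)}=2^{(9-10.125+o(1))\log^2k}=o(1).\qquad∎$$

*Proof of part 3.* Use $b=\lceil10k\log k\rceil$ copies. Let $Q$ be the subspace of $2r$ copies spanned by products of $r$ Bell states with isotropic outcomes. It contains $|S\rangle^{\otimes2r}$ for every stabilizer state $|S\rangle$. By Claim 4.2 for the uniform distribution, $\dim Q\le d^{2r}2^{-r^2/2+O(r)}$.

Let $Q'$ be the projection of $Q\otimes\mathrm{Sym}^{b-2r}$ onto $\mathrm{Sym}^b$. The algorithm measures whether its input lies in $Q'$, and accepts if it does.

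Suppose $|\psi\rangle=\alpha|S\rangle+\alpha'|\varphi\rangle$, with $|\alpha|^2\ge1/k$ and $\varphi\perp S$. Split $|\psi\rangle^{\otimes b}$ according to the number of factors equal to $|S\rangle$. The parts are orthogonal, their squared norms are binomial probabilities, and those with at least $2r$ such factors lie in $Q'$. The algorithm therefore accepts with probability at least $\Pr[\mathrm{Bin}(b,1/k)\ge2r]=1-o(1)$.

For $s\le b$ we have $\dim\mathrm{Sym}^{s-1}/\dim\mathrm{Sym}^s\le b/d$. A Haar-random state is thus accepted with probability
$$\frac{\dim Q'}{\dim\mathrm{Sym}^b}\le b^{2r}\,2^{-r^2/2+O(r)}=o(1).\qquad∎$$

**Corollary 4.3.** *Let $k$ be sufficiently large, $n\ge k^5$ and $b\le ck\log k$. A $b$-copy algorithm that distinguishes stabilizer fidelity at least $1/k$ from at most $2^{-n/2}$, with success probability $2/3$, has cost at least $k^2/125$.*

*Proof.* A Haar-random state has fidelity above $d^{-1/2}$ with a fixed state with probability $(1-d^{-1/2})^{d-1}$. There are $2^{O(n^2)}$ stabilizer states. So the algorithm accepts a Haar-random state with probability at most $1/3+o(1)$, which is all that the proof of part 1 uses. ∎

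## 5 Open Problems

Our bounds determine the exponent but leave a logarithmic gap. The lower bound stops at the first stabilizer that a measurement reveals, whereas the algorithm waits for $\Theta(\log k)$ of them.

**Question 5.1.** Is $N_2(n,k)=\Theta(k^2\log k)$ for large $n$?

The condition $n\ge k^5$ absorbs the error terms in Section 3. It includes the regime $k=n^\alpha$ with $0<\alpha\le1/5$, but we do not know the trade-off between $b$ and the number of copies when $k$ is much larger than $n$.

Finally, our proof relies on the outcome of each round being classical.

**Question 5.2.** Can an algorithm use $k^{2-\Omega(1)}$ copies if it carries a quantum memory of $nk^{1-\Omega(1)}$ qubits from one round to the next?
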